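# Likelihood-ratio limits under semidefinite rank constraints: a proof by subadditivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concordet (2026) derived the limit of the likelihood-ratio statistic for the hypothesis that a positive-semidefinite matrix has rank at most $r$. He also showed that, under isotropy, the law at rank exactly $r$ is least favourable over all lower ranks and all local rank transitions. We give short proofs of both theorems under the original assumptions.

Both proofs use one observation: the Gaussian log-likelihood ratio is additive on orthogonal directions and subadditive on directions at an acute angle. Additivity removes all nuisance directions in one step. Subadditivity, applied to a partial Cholesky decomposition, gives the dominance theorem without solving the rank-constrained projection problem and without any eigenvalue inequality. A separate example shows that top-stratum calibration can fail under anisotropy in corank two.

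## 1. Introduction

When the true parameter is a boundary or singular point of a hypothesis, the likelihood-ratio statistic converges to a difference of squared distances from a Gaussian vector to two cones. This description goes back to Chernoff (1954); see van der Vaart (1998, Chapter 16) and, for singular hypotheses, Drton (2009). The cones depend on the true parameter, so calibrating a composite null requires a comparison of different limit laws.

We consider the hypotheses

$$H_0:\ \Sigma\succeq0,\ \operatorname{rank}(\Sigma)\le r,\qquad H_1:\ \Sigma\succeq0,\tag{1.1}$$

for a symmetric $q\times q$ matrix, with $0\le r<q$. Schott and Saw (1984) studied this test in a multivariate random-effects model, and Kuriki (1993) obtained chi-bar-square limits for the corresponding Wishart problem. Concordet (2026) treats general locally asymptotically normal (LAN) models. His main limit theorem, Theorem 3.3, reduces the problem at every null rank to a Gaussian experiment on the kernel of the true matrix. His main calibration result, Theorem 3.10, orders these limits when the reduced covariance is isotropic. Its proof computes the null and alternative projections by spectral truncation, and then compares eigenvalues by Cauchy interlacing and Poincaré separation.

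The first contribution is a shorter route to the limit theorem (Theorem 3.2 below). Its probabilistic part is Chernoff's classical argument, written as a single inequality. One isometry then replaces nuisance profiling, affine profiling and whitening.

The second and principal contribution is a different proof of dominance (Theorem 3.4). Every positive-semidefinite matrix of order $m+p$ is the sum of two such matrices, one of rank at most $m$ and one supported on any prescribed $p$-dimensional subspace. The summands have a nonnegative inner product. Hence the likelihood gained by dropping the rank constraint is at most the likelihood available on that subspace, and the latter is the top-stratum statistic.

The third contribution, on which the other two do not depend, is an anisotropic example with $q-r=2$. In it, the top-stratum critical value gives a null rejection probability arbitrarily close to one. Concordet left open whether this calibration remains valid in that regime.

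Several ingredients are borrowed. The two couplings, by principal submatrices and by compression to the kernel of the drift, are Concordet's. The matrix splitting is the classical partial Cholesky decomposition, whose remainder is the shorted operator (Anderson, 1971). The tangent-cone formula is known (Levin, Kileel and Boumal, 2025; Yang, Gao and Yuan, 2025). Schur-complement arguments for such formulas appear in Olikier et al. (2026) and in Concordet's paper. Ding (2026) uses a minimum over compressions in a different semidefinite projection problem.

Section 2 fixes the notation and the assumptions. Section 3 proves the two theorems. Section 4 gives the example, and Section 5 compares the proofs with the original ones.

## 2. Framework and notation

### 2.1. Matrix spaces and the Gaussian criterion

The space $\mathbb S^k$ of real symmetric $k\times k$ matrices carries the inner product $\langle A,B\rangle=\operatorname{tr}(AB)$. This product is nonnegative when $A$ and $B$ lie in the positive-semidefinite cone $\mathbb S^k_+$. We write

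$$\mathcal K^k_m=\{B\in\mathbb S^k_+:\operatorname{rank}(B)\le m\},$$

which is a closed cone, and $t_+=\max(t,0)$. An *isometry* is a linear map $J$ between Euclidean spaces with $J^*J=\mathrm{Id}$; it need not be onto. A *standard Gaussian* element has mean zero and covariance $\mathrm{Id}$. If $Y$ is standard Gaussian, then so is $J^*Y$.

For a point $x$ and a nonempty subset $K$ of a Euclidean space, put

$$f_x(a)=2\langle x,a\rangle-\|a\|^2,\qquad g(x,K)=\sup_{a\in K}f_x(a)=\|x\|^2-\operatorname{dist}^2(x,K).$$

Thus $f_x(a)$ is twice the Gaussian log-likelihood ratio of mean $a$ against mean zero.

**Lemma 2.1 (Subadditivity).** *Let $J:F\to E$ be an isometry, and let $K\subseteq E$ and $L\subseteq F$ be nonempty. If $\langle J^*a,b\rangle\ge0$ for all $a\in K$ and $b\in L$, then*

$$g(x,K+JL)\le g(x,K)+g(J^*x,L)\qquad(x\in E).$$

*Equality holds if $J^*K=\{0\}$.*

*Proof.* Take suprema in the identity $f_x(a+Jb)=f_x(a)+f_{J^*x}(b)-2\langle J^*a,b\rangle$. ∎

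### 2.2. Statistical experiment and assumptions

The parameter is $\theta=(\psi,\Sigma)\in\mathcal E=\mathbb R^{d_\psi}\oplus\mathbb S^q$, where $\psi$ is a nuisance component. The sets $\Theta_0\subseteq\Theta_1$ correspond to (1.1), the log-likelihood is $\ell_n$, and

$$\Lambda_n=2\Big\{\sup_{\Theta_1}\ell_n-\sup_{\Theta_0}\ell_n\Big\}.$$

Fix $\theta_0=(\psi_0,\Sigma_0)\in\Theta_0$, with the model defined on a neighbourhood of $\theta_0$ in $\mathcal E$. Set

$$s=\operatorname{rank}(\Sigma_0),\qquad k=q-s,\qquad m=r-s,\qquad p=k-m=q-r.$$

Let the columns of $U\in\mathbb R^{q\times k}$ be an orthonormal basis of $\ker\Sigma_0$. The *active block* of $h=(a,H)\in\mathcal E$ is $\mathcal Ah=U^\top HU$.

The Bouligand tangent cone $\operatorname{Tan}(K,x)$ consists of all limits of $(x_i-x)/t_i$ with $x_i\in K$ and $t_i\downarrow0$. Define

$$\mathbb L_n(h)=\ell_n(\theta_0+n^{-1/2}h)-\ell_n(\theta_0),\qquad \mathcal H_{j,n}=\sqrt n\,(\Theta_j-\theta_0),$$

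$$\mathcal H_0=\mathbb R^{d_\psi}\oplus\operatorname{Tan}(\mathcal K^q_r,\Sigma_0),\qquad \mathcal H_1=\mathbb R^{d_\psi}\oplus\operatorname{Tan}(\mathbb S^q_+,\Sigma_0).$$

Write $\overline B_R$ for the closed ball of radius $R$ about zero and $d_{\mathrm H}$ for Hausdorff distance. The following conditions, both under $\Pr_{\theta_0}$, are Concordet's Assumptions 2.1 and 3.2.

**Assumption 2.2 (Uniform LAN).** There are a self-adjoint positive-definite operator $\mathcal I$ on $\mathcal E$ and random elements $Z_n\Rightarrow\mathcal N(0,\mathcal I)$ such that, for every $R$,

$$\sup_{\overline B_R}|\mathbb L_n-\mathbb G_n|=o_{\Pr}(1),\qquad\text{where}\quad \mathbb G_n(h)=\langle h,Z_n\rangle-\tfrac12\langle h,\mathcal Ih\rangle .$$

**Assumption 2.3 (Set convergence and localisation).** For $j=0,1$ and every $R$, we have $d_{\mathrm H}(\mathcal H_{j,n}\cap\overline B_R,\mathcal H_j\cap\overline B_R)\to0$. Moreover, $\mathbb L_n$ has maximisers over $\mathcal H_{j,n}$ that are $O_{\Pr}(1)$.

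## 3. Stratified limits and top-stratum dominance

### 3.1. Tangent geometry

**Lemma 3.1 (Tangent cones).** *We have $\mathcal H_0=\mathcal A^{-1}(\mathcal K^k_m)$ and $\mathcal H_1=\mathcal A^{-1}(\mathbb S^k_+)$.*

*Proof.* Use blocks in which $\Sigma_0=\operatorname{diag}(D,0)$ with $D\succ0$, and $H_{22}=U^\top HU$. For $H$ in a bounded set and small $t>0$, put

$$N_t(H)=tH_{21}(D+tH_{11})^{-1}H_{12}=O(t),$$

with $N_t=0$ if $s=0$. By block elimination, $\Sigma_0+tH$ is congruent to $\operatorname{diag}\big(D+tH_{11},\ t\{H_{22}-N_t(H)\}\big)$. Therefore

$$\Sigma_0+tH\in\mathcal K^q_r\iff H_{22}-N_t(H)\in\mathcal K^k_m.\tag{3.1}$$

Letting $t\downarrow0$ shows that every tangent direction has $H_{22}\in\mathcal K^k_m$. Conversely, if $H_{22}\in\mathcal K^k_m$, add $N_t(H)$ to this block. This changes $H$ by $O(t)$ and leaves $N_t(H)$ unchanged, so the new matrix satisfies (3.1). Replacing $r$ by $q$ gives the formula for $\mathcal H_1$. ∎

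### 3.2. Canonical reduction and rank transitions

Since $\mathcal A$ is onto, the *reduced covariance* $\mathcal S=\mathcal A\mathcal I^{-1}\mathcal A^*$ is positive definite on $\mathbb S^k$. It equals Concordet's $\mathcal S_{P_s}$, because the $\Sigma\Sigma$ block of $\mathcal I^{-1}$ is the inverse of the efficient information $\mathcal I_{\Sigma\Sigma}-\mathcal I_{\Sigma\psi}\mathcal I_{\psi\psi}^{-1}\mathcal I_{\psi\Sigma}$. Put

$$\mathcal C=\mathcal S^{-1/2}(\mathbb S^k_+),\qquad \mathcal D=\mathcal S^{-1/2}(\mathcal K^k_m).$$

For moving parameters we use Le Cam's first and third lemmas in the following form (van der Vaart, 1998, Examples 6.5 and 6.7). Suppose that, under $P_n$, the pair $(Z_n,\log dQ_n/dP_n)$ converges in law to a Gaussian pair $(Z,L)$ with $\mathbb EL=-\frac12\operatorname{Var}L$. Then $Q_n$ is contiguous to $P_n$, and $Z_n\Rightarrow Z+\operatorname{Cov}(Z,L)$ under $Q_n$.

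**Theorem 3.2 (Stratified limit; Concordet, 2026).** *Let Assumptions 2.2 and 2.3 hold, and let $\theta_n=\theta_0+n^{-1/2}h_n$ with $h_n\to h$. Under $\Pr_{\theta_n}$,*

$$\Lambda_n\Rightarrow\operatorname{dist}^2(Y+\mu,\mathcal D)-\operatorname{dist}^2(Y+\mu,\mathcal C),\qquad \mu=\mathcal S^{-1/2}\mathcal Ah,\tag{3.2}$$

*where $Y$ is standard Gaussian in $\mathbb S^k$. The limit law does not depend on the basis $U$.*

The case $h_n=0$ is Concordet's Theorem 3.3. General $h_n$ gives the limits in his Corollaries 3.4 and 3.5.

*Proof.* Work first under $\Pr_{\theta_0}$. A maximiser of $\mathbb G_n$ over the closed cone $\mathcal H_j$ has value at least $\mathbb G_n(0)=0$, so its norm is at most $2\|\mathcal I^{-1}\|_{\mathrm{op}}\|Z_n\|=O_{\Pr}(1)$. When this point and a maximiser of $\mathbb L_n$ over $\mathcal H_{j,n}$ both lie in $\overline B_R$,

$$\Big|\sup_{\mathcal H_{j,n}}\mathbb L_n-\sup_{\mathcal H_j}\mathbb G_n\Big|\le\sup_{\overline B_R}|\mathbb L_n-\mathbb G_n|+\big(\|Z_n\|+R\|\mathcal I\|_{\mathrm{op}}\big)\,d_{\mathrm H}(\mathcal H_{j,n}\cap\overline B_R,\mathcal H_j\cap\overline B_R),$$

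because the coefficient of $d_{\mathrm H}$ is a Lipschitz constant for $\mathbb G_n$ on $\overline B_R$. The right side is $o_{\Pr}(1)$ for each $R$, and both maximisers are tight. Hence the left side is $o_{\Pr}(1)$.

Put $\xi_n=\mathcal I^{-1/2}Z_n$, so that $2\sup_{\mathcal H_j}\mathbb G_n=g(\xi_n,\mathcal I^{1/2}\mathcal H_j)$. The map $J=\mathcal I^{-1/2}\mathcal A^*\mathcal S^{-1/2}$ is an isometry with $J^*\mathcal I^{1/2}=\mathcal S^{-1/2}\mathcal A$. By Lemma 3.1,

$$\mathcal I^{1/2}\mathcal H_0=\{x:J^*x\in\mathcal D\}=\ker J^*+J\mathcal D,\qquad \mathcal I^{1/2}\mathcal H_1=\ker J^*+J\mathcal C.$$

Apply the equality case of Lemma 2.1 to both sets. The common term $g(\xi_n,\ker J^*)$ cancels, leaving

$$\Lambda_n=g(J^*\xi_n,\mathcal C)-g(J^*\xi_n,\mathcal D)+o_{\Pr}(1).\tag{3.3}$$

Assumption 2.2 gives $\mathbb L_n(h_n)=\mathbb G_n(h)+o_{\Pr}(1)$, so Le Cam's lemmas apply. Under $\Pr_{\theta_n}$, therefore, (3.3) still holds and $Z_n\Rightarrow\mathcal N(\mathcal Ih,\mathcal I)$. Thus $J^*\xi_n\Rightarrow Y+\mu$, and (3.2) follows by continuous mapping. Since $\Lambda_n$ does not involve $U$, neither does its limit law. ∎

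### 3.3. Isotropic dominance

If $\mathcal S$ is a multiple of the identity, then $\mathcal C=\mathbb S^k_+$ and $\mathcal D=\mathcal K^k_m$. The limit (3.2) becomes $\Delta_m(Y+\mu)$, where

$$\Delta_m(X)=g(X,\mathbb S^k_+)-g(X,\mathcal K^k_m),\qquad X\in\mathbb S^k,\quad k=m+p.$$

A null direction $h\in\mathcal H_0$ gives a drift $\mu\in\mathcal K^k_m$. On the top stratum $m=0$, and the statistic is

$$T_p(G):=\Delta_0(G)=g(G,\mathbb S^p_+)=\sum_{j=1}^p\{\lambda_j(G)_+\}^2,$$

where the $\lambda_j$ are the eigenvalues of $G$. To see the last equality, work in an eigenbasis of $G$. Every $M\succeq0$ satisfies $f_G(M)\le\sum_j(2\lambda_jM_{jj}-M_{jj}^2)\le\sum_j(\lambda_j)_+^2$, with equality at $M=\operatorname{diag}\{(\lambda_j)_+\}$. This spectral expression serves only to match the original statement.

**Proposition 3.3 (Minimum over compressions).** *For every $X\in\mathbb S^k$,*

$$\Delta_m(X)=\min\big\{T_p(V^\top XV):V\in\mathbb R^{k\times p},\ V^\top V=I_p\big\}.\tag{3.4}$$

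*Proof.* Each $V$ defines an isometry $J:M\mapsto VMV^\top$, with $J^*X=V^\top XV$. Given $Q\in\mathbb S^k_+$, write $Q=F^\top F$, and let $P$ be the orthogonal projector onto $F(\ker V^\top)$. Then

$$Q=F^\top PF+F^\top(I-P)F.$$

Both terms are positive semidefinite. The first has rank at most $\dim\ker V^\top=m$. The second vanishes on $\ker V^\top$, so it equals $VMV^\top$ for some $M\succeq0$. Hence

$$\mathbb S^k_+=\mathcal K^k_m+J\mathbb S^p_+.\tag{3.5}$$

Since $\langle V^\top BV,M\rangle\ge0$ for $B,M\succeq0$, Lemma 2.1 gives $\Delta_m(X)\le T_p(V^\top XV)$.

For equality, let $B$ be any point of $\mathcal K^k_m$ nearest to $X$. Its kernel has dimension at least $p$, so we can choose $V$ with $BV=0$. The equality case of Lemma 2.1, with $K=\{B\}$, gives

$$g(X,\mathbb S^k_+)\ge g(X,B+J\mathbb S^p_+)=g(X,\mathcal K^k_m)+T_p(V^\top XV).\qquad∎$$

**Theorem 3.4 (Top-stratum dominance; Concordet, 2026, Theorem 3.10).** *Suppose that the reduced covariance is a multiple of the identity on every stratum. Let $\Delta_{s,r}$ denote the limit (3.2) with $h=0$ at a point of rank $s$.*

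1. *The law of $\Delta_{s,r}$ does not depend on the point of the stratum, and these limits can be coupled so that $\Delta_{0,r}\le\Delta_{1,r}\le\dots\le\Delta_{r,r}$ pointwise.*
2. *For every $s\le r$, every $C\in\mathcal K^k_m$ and standard Gaussian $Y\in\mathbb S^k$, there is a standard Gaussian $G_p\in\mathbb S^p$ such that $\Delta_m(Y+C)\le T_p(G_p)$ pointwise. The variable $T_p(G_p)$ has the law of $\Delta_{r,r}$.*

*In particular, the rank-$r$ critical value is valid for every fixed-stratum limit and every null transition limit.*

*Proof.* Let $Y_j$ be the leading $j\times j$ block of a standard Gaussian element of $\mathbb S^q$. It is standard Gaussian, so we may take $\Delta_{s,r}=\Delta_{r-s}(Y_{q-s})$, whatever the point of rank $s$. Appending a zero row to $V$ shows that every compression $V^\top Y_jV$ is also a compression of $Y_{j+1}$. The minimum (3.4) therefore cannot increase with $j=q-s$. This proves part 1.

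For part 2, choose $V$ in (3.4) with $CV=0$. Then $G_p=V^\top(Y+C)V=V^\top YV$ is standard Gaussian, and $T_p=\Delta_0$ by definition. ∎

**Corollary 3.5 (Calibration near a rank interface).** *Let Assumptions 2.2 and 2.3 hold, with $\mathcal S$ a multiple of the identity. If $c>0$ and $\Pr\{T_p(G_p)>c\}\le\alpha$, then for every $R$,*

$$\limsup_{n\to\infty}\ \sup_{\theta\in\Theta_0,\ \|\theta-\theta_0\|\le R/\sqrt n}\ \Pr\nolimits_\theta(\Lambda_n>c)\le\alpha.$$

*Proof.* Choose a subsequence and points $\theta_n=\theta_0+n^{-1/2}h_n$ along which the upper limit is attained and $h_n$ converges. The limit of $h_n$ lies in $\mathcal H_0$ by Assumption 2.3. Theorems 3.2 and 3.4 and the portmanteau theorem bound the upper limit by $\Pr\{T_p(G_p)\ge c\}$. Since $T_p$ is positively homogeneous of degree two, the set $\{T_p=c\}$ meets each ray from the origin at most once. It therefore has Gaussian measure zero. ∎

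### 3.4. Active corank one

Concordet's supporting-hyperplane argument for his Proposition 3.12 is another instance of Lemma 2.1.

**Proposition 3.6 (Anisotropic dominance in corank one).** *Let $p=1$, let $\mathcal S$ be any positive-definite operator, and let $\mu\in\mathcal D$. The limit in (3.2) is at most $(Z_+)^2$ for a standard normal variable $Z$.*

*Proof.* Here $\mathcal D=\partial\mathcal C$. Choose a unit vector $\nu$ such that $\langle\nu,\cdot\rangle$ is nonnegative on $\mathcal C$ and zero at $\mu$. A ray from a point of $\mathcal C$ in the direction $-\nu$ leaves $\mathcal C$, so $\mathcal C\subseteq\mathcal D+[0,\infty)\nu$. Lemma 2.1 with $Jt=t\nu$ bounds the limit by $g(\langle\nu,Y+\mu\rangle,[0,\infty))=(\langle\nu,Y\rangle_+)^2$. ∎

## 4. An anisotropic example in active corank two

The proof of Proposition 3.3 uses the fact that positive-semidefinite matrices have nonnegative inner products. In another metric this can fail, and so can the calibration.

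Take $q=m+2$, $r=m$, and $n$ independent observations from $\mathcal N(\Sigma,\mathcal S)$ on $\mathbb S^q$, with $\mathcal S$ known. Consider the null sequence $\Sigma=C/\sqrt n$, where $C\in\mathcal K^q_m$. Let $X\sim\mathcal N(C,\mathcal S)$ be $\sqrt n$ times the sample mean. Then

$$\Lambda_n=d^2(X,\mathcal K^q_m)-d^2(X,\mathbb S^q_+),$$

where $d$ is the distance for the norm $\langle H,\mathcal S^{-1}H\rangle^{1/2}$. This law does not depend on $n$. By (3.2), every top-stratum limit with $p=2$ is at most $\|Y\|^2\sim\chi^2_3$. Top-stratum critical values are thus bounded independently of $m$, $\mathcal S$ and the point of the stratum.

**Proposition 4.1 (Failure of top-stratum calibration).** *For all $c,\varepsilon>0$, there are $m$, $\mathcal S$ and $C\in\mathcal K^{m+2}_m$ such that $\Pr(\Lambda_n>c)>1-\varepsilon$.*

*Proof.* Give $\mathbb S^2$ the Euclidean norm

$$|M|^2=(v-2u)^2+u^2+w^2,\qquad M=\begin{pmatrix}u&w\\w&v\end{pmatrix},$$

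with inner product $(\cdot,\cdot)$. The matrix $E=\operatorname{diag}(0,1)$ satisfies $|E|=1$ and $(I_2,E)=-1$. Fix $\delta>0$. Using blocks of sizes $m$ and $2$, define

$$\langle H,\mathcal S^{-1}H\rangle=\|H_{11}\|_F^2+\|H_{12}\|_F^2+|H_{22}|^2,\qquad C=\operatorname{diag}\{(m/\delta)I_m,\,0\}.$$

The law of $W=X_{22}-\delta I_2$ does not depend on $m$, and $\zeta=(W,E)\sim N(\delta,1)$.

Let $m\to\infty$. The entries of $X_{12}$ are independent standard normals, so $X_{21}X_{12}/m\to I_2$ in probability. A standard Gaussian $G\in\mathbb S^m$ has $\mathbb E\operatorname{tr}G^4=O(m^3)$, so $\|X_{11}/m-I_m/\delta\|_{\mathrm{op}}=o_{\Pr}(1)$. Fix $R$. With probability tending to one, $X_{11}+H_{11}\succ0$ whenever $\|H_{11}\|_F\le R$. Uniformly over $\|H_{11}\|_F,\|H_{12}\|_F\le R$, the Schur complement of this block in $X+H$ is

$$X_{22}+H_{22}-(X_{21}+H_{21})(X_{11}+H_{11})^{-1}(X_{12}+H_{12})=W+H_{22}+o_{\Pr}(1).\tag{4.1}$$

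The remainder does not depend on $H_{22}$.

For such $H$, the condition $X+H\in\mathcal K^q_m$ forces (4.1) to vanish. Hence $d(X,\mathcal K^q_m)\ge\min(R,|W|)-o_{\Pr}(1)$. Since $R$ is arbitrary and $W$ is tight,

$$d(X,\mathcal K^q_m)\ge|W|-o_{\Pr}(1).$$

Next take $H_{11}=0$ and $H_{12}=0$, and choose $H_{22}$ so that (4.1) equals $\zeta_+E\succeq0$. This gives

$$d(X,\mathbb S^q_+)\le|W-\zeta_+E|+o_{\Pr}(1).$$

Squaring and subtracting yields $\Lambda_n\ge(\zeta_+)^2-o_{\Pr}(1)$. Therefore $\liminf_{m\to\infty}\Pr(\Lambda_n>c)\ge\Pr(\zeta>\sqrt c)$, which exceeds $1-\varepsilon$ for large $\delta$. ∎

The shift $-\delta I_2$ is a second-order bias of the kind familiar from expansions of sample eigenvalues (Lawley, 1956). Under isotropy, a shift in this direction can only reduce the statistic. In the present metric it has a positive component along the alternative direction $E$.

## 5. Discussion

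The table lists the steps of the original proofs and their replacements.

| Step | Concordet (2026) | Present proof |
|---|---|---|
| Tangent cones | Schur complement, then a Sylvester equation and a factor path | Equivalence (3.1), read in both directions |
| Likelihood suprema | Moving-set lemma and Skorohod representation | One Lipschitz bound |
| Active reduction | Two profiling lemmas, whitening and a change-of-basis calculation | Lemma 2.1 with one isometry |
| Isotropic dominance | Best rank-constrained semidefinite approximation, Cauchy interlacing and Poincaré separation | Lemma 2.1 with the splitting (3.5) |

The first three rows streamline a classical argument, whereas the last changes the method. Formula (3.4) is of Courant–Fischer type and could be deduced from the spectral results in that row. What we claim is its direct proof, which needs only the existence of a nearest point in the nonconvex null cone.

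The method also shows where isotropy enters: it supplies the sign condition in Lemma 2.1. In corank one, a supporting hyperplane supplies that condition for every metric. Proposition 4.1 rules out a general extension to corank two. That example needs a large rank $r$. We have not determined the smallest dimension in which calibration fails, or characterised the anisotropic covariances for which it remains valid.
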